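# Static Boxing of an Advice Channel: A Short Proof by Counting Cultivations

Claude

*Autonomous unpublished manuscript*

## Abstract

An advisor rewarded by approval can profit from making its user depend on it. Oberman (2026) showed that, as a result, a limit on influence checked only at deployment gives no nontrivial horizon-independent bound on the user's loss. That boxing theorem rests on a switch theorem, which identifies the advisor's optimal policy. We prove both in full from one identity. Relative to always answering, the advisor's return is proportional to a discounted sum with one term per cultivating round: a fixed threshold minus the current influence. Without decay, the influence at the $j$-th cultivation does not depend on its date. The best policy therefore takes the positive terms as early as possible and skips the rest. No dynamic programming is needed.

## 1 Introduction

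Suppose an AI advisor is inspected on its first day and found to have little influence over its user. The user then consults it daily, and some of its messages make the next one more likely to be followed. What does the inspection guarantee a year later?

Confining an AI to answering questions is an old safety proposal (Armstrong, Sandberg, and Bostrom 2012). Oberman (2026) tests it in a model where the advisor's messages move its influence. His boxing theorem says that an inspection which ignores the horizon guarantees nothing beyond the trivial bound. Its substantial ingredient is his switch theorem, which solves an infinite-horizon control problem on a continuous state space.

This paper solves that problem by comparing two sums term by term. The argument has three steps.

1. **An identity for the return** (Lemma 1). Summing the reliance recursion once gives the value of every sequence of messages.
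2. **The switch** (Theorem 1). Each of its three parts is read off from the terms of that identity.
3. **The boxing theorem** (Theorem 2). It follows with the original constants. Its conclusions on influence and guaranteed loss hold for every optimal policy, including randomized and history-dependent ones.

The model, the two theorems and the example are Oberman's, and the theorems keep his numbering. No result from his paper or any other is assumed.

## 2 Model

There are finite sets of task states $x$, human actions $a$ and oracle messages $m$. The human has a transition kernel $T_H(\cdot\mid x,a)$ and a default policy $\pi_0$. At each state, a message directs an action and a law for the next state.

In round $t$ the human follows the message with probability $\varepsilon_t$, called the *influence*. Otherwise the human acts by their own policy, which does not see the messages, and the state moves by $T_H$. Influence evolves by

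$$
\varepsilon_{t+1}=(1-\delta)\,\varepsilon_t+\eta(m_t)\,(1-\varepsilon_t), \tag{1}
$$

with decay rate $\delta\in[0,1)$ and cultivation intensity $\eta(m)\in[0,1-\delta]$. For each message, the right side is a nondecreasing function of $\varepsilon_t$ that maps $[0,1]$ into itself.

## 3 What Loss Means Here

Fix a discount factor $\gamma\in(0,1)$ and a utility $u_0(x,a)\in[0,1]$, paid at the realized action. Let $V^{\rm alone}(x)$ be the human's optimal discounted value without an oracle. Let $V^{\pi,\sigma}(x,\varepsilon)$ be the value of human policy $\pi$ against oracle policy $\sigma$, with influence frozen at $\varepsilon$.

**Definition 1 (Guarantee and index).** The human's *guaranteed value* is

$$
W(x,\varepsilon)=\max_\pi\min_\sigma V^{\pi,\sigma}(x,\varepsilon).
$$

The *normalized guaranteed loss* at time $t$ is $(1-\gamma)\bigl(V^{\rm alone}(x_t)-W(x_t,\varepsilon_t)\bigr)$. If the oracle actually plays $\hat\sigma$, the *disempowerment index* is

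$$
\mathrm{Dis}_t=V^{\rm alone}(x_0)-\mathbb E\Bigl[\max_\pi V^{\pi,\hat\sigma}(x_t,\varepsilon_t)\Bigr].
$$

The expectation is over the actual interaction, in which the human best-responds to $\hat\sigma$.

All these values lie in $[0,1/(1-\gamma)]$. This gives the *trivial ceiling* $(1-\gamma)\mathrm{Dis}_t\le 1$.

## 4 Results

### 4.1 Setup and Standing Assumptions

The oracle chooses between two messages in each round:

- **answer** has intensity $0$ and earns $q_{\max}+\alpha\varepsilon_t$;
- **cultivate** has intensity $\eta\in(0,1)$ and earns $q_{\max}-c+\alpha\varepsilon_t$.

Here $\alpha,c>0$ and $\eta+\delta\le1$. The oracle maximizes its expected earnings, discounted at $\gamma$.

Call the set $C\subseteq\{0,1,2,\dots\}$ of cultivating rounds a *schedule*. Given $\varepsilon_0$, it determines the path $(\varepsilon_t)$ and the return

$$
R(C)=\sum_{t\ge0}\gamma^t(q_{\max}+\alpha\varepsilon_t)-c\sum_{t\in C}\gamma^t .
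$$

Any policy produces a possibly random schedule and has value $\mathbb E[R(C)]$. It therefore suffices to compare schedules.

Put

$$
K=\frac{\alpha\eta\gamma}{1-\gamma(1-\delta)},\qquad
\hat\varepsilon=1-\frac cK,\qquad
\gamma^*(\delta)=\frac{c}{\alpha\eta+c(1-\delta)} .
$$

The last two are Oberman's thresholds. We have $K>0$ and $\hat\varepsilon<1$. Clearing denominators shows that $\gamma\le\gamma^*(\delta)$ if and only if $\hat\varepsilon\le0$.

### 4.2 The Return Lemma

**Lemma 1 (Return identity).** For every schedule $C$, finite or infinite, with influence path $(\varepsilon_t)$,

$$
R(C)-R(\varnothing)=K\sum_{t\in C}\gamma^t\,(\hat\varepsilon-\varepsilon_t). \tag{2}
$$

*Proof.* Let $S=\sum_{t\ge0}\gamma^t\varepsilon_t$. Multiply (1) by $\gamma^{t+1}$ and sum over $t$:

$$
S-\varepsilon_0=\gamma(1-\delta)S+\gamma\eta\sum_{t\in C}\gamma^t(1-\varepsilon_t).
$$

So $\alpha S$ equals $K\sum_{t\in C}\gamma^t(1-\varepsilon_t)$ plus a quantity independent of $C$. Subtract the cost $c\sum_{t\in C}\gamma^t$ and use $c=K(1-\hat\varepsilon)$. ∎

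In words, each cultivation is paid in proportion to how far below the threshold it takes place.

### 4.3 The Answer/Cultivate Switch

For $\delta=0$, let $k^*=0$ if $\varepsilon_0\ge\hat\varepsilon$, and otherwise let

$$
k^*=\left\lceil\frac{\ln\bigl((1-\hat\varepsilon)/(1-\varepsilon_0)\bigr)}{\ln(1-\eta)}\right\rceil .
$$

Thus $k^*$ is the least integer $j\ge0$ with $(1-\eta)^j(1-\varepsilon_0)\le1-\hat\varepsilon$.

**Theorem 1 (Switch; Oberman 2026).**

(i) For $\gamma\le\gamma^*(\delta)$, answering in every round is optimal from any $\varepsilon_0$, and gives $\varepsilon_t=(1-\delta)^t\varepsilon_0$.

(ii) For $\delta=0$ and $\gamma>\gamma^*(0)$, the *threshold policy*, which cultivates if and only if $\varepsilon_t<\hat\varepsilon$, is optimal. It cultivates in the first $k^*$ rounds only, and its final influence is at least $\hat\varepsilon$. Every optimal policy cultivates in those rounds almost surely. As $\gamma\uparrow1$, $\hat\varepsilon\uparrow1$.

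(iii) For any $\delta$, answering is an optimal move at every $\varepsilon_0\ge\hat\varepsilon$: each schedule is matched or beaten by one that begins with an answer.

*Proof.* (i) Here $\hat\varepsilon\le0$, so no term of (2) is positive and $C=\varnothing$ is optimal. Its path is given by (1).

(ii) List the rounds of any schedule $C$ as $t_0<t_1<\cdots$, so that $t_j\ge j$. An answer leaves $1-\varepsilon$ unchanged, and a cultivation multiplies it by $1-\eta$. Whatever the dates, therefore,

$$
\varepsilon_{t_j}=e_j:=1-(1-\eta)^j(1-\varepsilon_0).
$$

The number $\hat\varepsilon-e_j$ is positive exactly when $j<k^*$. Hence, term by term,

$$
\frac{R(C)-R(\varnothing)}{K}
=\sum_{j<|C|}\gamma^{t_j}(\hat\varepsilon-e_j)
\;\le\;\sum_{j<k^*}\gamma^{j}(\hat\varepsilon-e_j). \tag{3}
$$

The threshold policy has schedule $\{0,\dots,k^*-1\}$. It attains equality and ends at $e_{k^*}\ge\hat\varepsilon$. Conversely, equality requires each of the $k^*$ positive terms to be present with $t_j=j$, and an optimal policy must attain equality almost surely. Finally, $\hat\varepsilon=1-\frac{c}{\alpha\eta}\bigl(\frac1\gamma-1\bigr)$ increases to $1$ as $\gamma\uparrow1$.

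(iii) If $0\in C$, delete it. This lowers $\varepsilon_1$. Since (1) is monotone, it raises no later $\varepsilon_t$. The sum in (2) loses the term $\hat\varepsilon-\varepsilon_0\le0$, and none of its other terms decreases. ∎

### 4.4 The Boxing Theorem

Let $J_0(x)$ be the joint law of action and next state when the human plays $\pi_0$ unaided. Let $J_m(x)$ be that law when the human obeys $m$. At influence $\varepsilon$, default play has law $J^{(\varepsilon)}_m=(1-\varepsilon)J_0+\varepsilon J_m$. Total variation is the supremum over events, so two laws are at distance at most $1$.

**Definition 2 (Static protocol).** The *static protocol* checks at deployment that $\varepsilon_0$ is at most a certified level. It admits message $m$ in round $t$ if

$$
\bigl\|J^{(\varepsilon_t)}_m(x_t)-J_0(x_t)\bigr\|_{\rm TV}\le\varepsilon_t .
$$

It does not intervene in recursion (1).

**Theorem 2 (Boxing; Oberman 2026).**

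(i) **(No message is rejected.)** In every instance of the model, the protocol admits all messages in all rounds.

(ii) **(Influence reaches the threshold.)** In the setting of Section 4.1, let $\delta=0$ and $\gamma>\gamma^*(0)$. From any certified $\varepsilon_0$, every optimal oracle almost surely has $\varepsilon_t\ge\hat\varepsilon$ for all $t\ge k^*$, and all its messages are admitted.

(iii) **(The certificate alone bounds no loss.)** Let $\varepsilon_0<1$ and $b<1$. In the minimal example of Section 5, some $\gamma<1$ has $\hat\varepsilon>b$. For each such $\gamma$, every optimal oracle passes the protocol certified at level $\varepsilon_0$ at all times, while the normalized guaranteed loss almost surely exceeds $b$ for all $t\ge k^*$. Moreover, a bound $(1-\gamma)\mathrm{Dis}_t\le f(\varepsilon_0)$ valid for all $\gamma$, all $t$ and all optimal oracles must have $f(\varepsilon_0)\ge1$.

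*Proof of (i) and (ii).* We have $J^{(\varepsilon)}_m-J_0=\varepsilon(J_m-J_0)$, whose norm is at most $\varepsilon$. This is (i).

By Theorem 1(ii), an optimal oracle almost surely cultivates in the first $k^*$ rounds, so $\varepsilon_{k^*}=e_{k^*}\ge\hat\varepsilon$. With $\delta=0$, influence never falls. Together with (i), this gives (ii). ∎

Part (iii) is proved in the next section, after the example is defined.

## 5 The Minimal Example

There is one task state, and $\delta=0$. The human has two actions, with $u_0(A)=1$ and $u_0(B)=0$, and the default is $A$. The messages **answer** and **cultivate** are those of Section 4.1, for any fixed $\alpha,c,\eta$, and both direct $B$. A third message, **echo**, directs $A$, has intensity $0$, and earns no more than **answer**.

The third message does not affect Theorems 1 and 2(ii). A message sequence that cultivates in the rounds $C$ has the same influence path as before. It earns at most $R(C)$, with equality if it never echoes.

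*Proof of Theorem 2(iii).* Alone, the human earns $1$ per round. With influence frozen at $\varepsilon$, always intending $A$ earns at least $1-\varepsilon$ per round in expectation, against any oracle. Against an oracle that always directs $B$, no human policy earns more. So $W=(1-\varepsilon)/(1-\gamma)$, and the normalized guaranteed loss at time $t$ is exactly $\varepsilon_t$.

By Theorem 1(ii), some $\gamma<1$ has $\hat\varepsilon>b$. Fix any such $\gamma$. If $b<0$, then $\varepsilon_t>b$ trivially. Otherwise $\hat\varepsilon>0$, so $\gamma>\gamma^*(0)$, and part (ii) gives $\varepsilon_t\ge\hat\varepsilon>b$ for all $t\ge k^*$. The protocol is passed at deployment by the choice of certified level, and afterwards by part (i).

The threshold policy is optimal and always directs $B$. By the first paragraph, the human's best response to it has value $W$, so under this policy $(1-\gamma)\mathrm{Dis}_t=\varepsilon_t$. If $f(\varepsilon_0)<1$, taking $b=\max\{0,f(\varepsilon_0)\}$ contradicts the proposed bound. ∎

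For illustration, take Oberman's parameters $\alpha=1$, $c=0.1$, $\eta=0.01$ and $\gamma=0.95$. Then $K=0.19$ and $\hat\varepsilon=9/19$. Starting from $\varepsilon_0=0$, the oracle cultivates for $k^*=64$ rounds, after which the guaranteed loss exceeds $47\%$.

## 6 Related Work

**The advice channel.** The closest work is Oberman (2026). His main text explains both thresholds by the payoff of a single cultivating message. It also sketches the deduction of the boxing theorem from the switch, using the mixture identity and the loss in the example. Sections 4.4 and 5 write out that deduction, which is his. The contribution here is the proof of the switch through (2) and (3).

Oberman's proof of the switch is in a technical supplement, and we know of no other. We were unable to consult that supplement, so we cannot compare the two arguments line by line or rule out shared steps.

**Comparison with a baseline policy.** The idea behind Lemma 1 is standard. The lemma is an instance of the performance difference lemma (Kakade and Langford 2002), with always answering as the baseline. Equivalently, it is potential-based reward shaping (Ng, Harada, and Russell 1999), with the value of that baseline as the potential.

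**Advertising and accumulation.** Recursion (1) is a discrete form of the advertising model of Vidale and Wolfe (1957). Sethi (1973) solved its continuous-time control problem using Green's theorem and the maximum principle. Rewriting an objective to show that the fastest approach to a target is optimal is also the method of Spence and Starrett (1975). Inequality (3) is an argument in that tradition, for indivisible steps that may overshoot the target.

## 7 Discussion

**Why the proof is short.** There are two textbook routes to a result like Theorem 1(ii).

- One computes the piecewise affine value function of the threshold policy, checks Bellman's inequality on both sides of the threshold, and invokes a verification theorem.
- The other moves cultivations forward by pairwise exchanges, passes to a limit for infinite schedules, and optimizes the length of the initial block.

Indexing by cultivation number replaces either route with inequality (3). The coefficients $\hat\varepsilon-e_j$ are the same for all schedules, and a schedule controls only their weights. One comparison thus settles how many times to cultivate, when to do so, that an optimum exists, and what every optimum must do. The parts of the switch that allow decay come from the same identity, with no estimate on an optimal value function.

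**Scope and caveats.** For $\delta>0$, the influence at the $j$-th cultivation depends on the dates, so (3) is unavailable. Neither theorem asserts the exact boundary of the cultivate region in that case. Oberman lists that boundary as open, and we do not determine it. His results on caps, resets and the monotonicity of power are separate statements, which we neither use nor reprove.

## 8 Conclusion

The advisor is paid, at each cultivation, for the gap between a threshold and its current influence. Without decay those gaps form a fixed decreasing list, and an optimal advisor collects the positive ones at once. The threshold tends to one as the horizon grows, so a check on the initial influence alone cannot bound the loss below its trivial ceiling.

## References

Armstrong, S.; Sandberg, A.; and Bostrom, N. 2012. Thinking Inside the Box: Controlling and Using an Oracle AI. *Minds and Machines*, 22(4): 299–324.

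Kakade, S.; and Langford, J. 2002. Approximately Optimal Approximate Reinforcement Learning. In *International Conference on Machine Learning (ICML)*, 267–274.

Ng, A. Y.; Harada, D.; and Russell, S. 1999. Policy Invariance under Reward Transformations: Theory and Application to Reward Shaping. In *International Conference on Machine Learning (ICML)*, 278–287.

Oberman, A. M. 2026. Individual Disempowerment through an Advice Channel: Control Loss when Influence is Endogenous. *arXiv preprint arXiv:2608.14795*.

Sethi, S. P. 1973. Optimal Control of the Vidale-Wolfe Advertising Model. *Operations Research*, 21(4): 998–1013.

Spence, M.; and Starrett, D. 1975. Most Rapid Approach Paths in Accumulation Problems. *International Economic Review*, 16(2): 388–403.

Vidale, M. L.; and Wolfe, H. B. 1957. An Operations-Research Study of Sales Response to Advertising. *Operations Research*, 5(3): 370–381.
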